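# Stochastic Quasigradient Optimization of Smoothed Risk Functions: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin minimize a Lipschitz risk function over a convex compact set by projected stochastic gradient steps on a sequence of generalized differentiable approximations. We show that their convergence theorem is false as stated, if subdifferentials are only required to converge in the sense established in their paper. We then prove all its conclusions under either one of two additional assumptions. The first is a one-sided form of generalized differentiability of the risk function, and it leaves the step conditions unchanged. The second leaves all assumptions on the functions unchanged and requires steps that are small relative to the approximations, which can always be arranged. The proof applies the distance inequality of the convex theory to one suitably chosen point. It needs no limit trajectories, differential inclusions or chain rules.

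## 1 Introduction

Risk indicators such as ruin probabilities are expectations of discontinuous functions, and their gradients are seldom available. Ermoliev and Norkin [9] replace such an indicator $U$ by smoothed functions $U_\epsilon$ and reduce $\epsilon$ in the course of a stochastic quasigradient procedure. Their main result, Theorem 6.1, asserts that the cluster points with the least value of $U$ are stationary. It also asserts that all cluster points are stationary if the stationary values fill no interval. The aim of this paper is to correct that theorem and to give it a short, complete proof.

For the proof, [9] refers to the analogous result for a fixed objective [8], which rests on Nurminski's technique [12], [11]. Later proofs for fixed objectives [6], [10], [14], [2] use the differential inclusion method [1]. They interpolate the iterates, extract limit curves, show that these solve an inclusion, and obtain descent from a chain rule along curves.

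We replace these four steps by one observation. Let $z$ be nonstationary, and let $w=z+rd$ be a nearby point in a feasible descent direction $d$. For a subgradient $g$ at a point $x$ within distance $2r$ of $w$,

$$\langle g,x-w\rangle=\langle g,x-z\rangle-r\langle g,d\rangle .$$

If $U$ is generalized differentiable, the first term equals $U(x)-U(z)+o(r)$. The second contributes a positive amount of order $r$. Hence, while $U(x)\ge U(z)$, the procedure approaches $w$ at a definite rate, as it would for a convex function. This can last only for a time of order $r$.

The distance inequality that we use is classical [7]. Comparison with a nearby auxiliary point (the proximal point) is used for weakly convex functions in [5]. Our final level-crossing argument is standard (see [12] and [6], Section 3.3), and so is the idea of tying steps to the degree of smoothing, which appears in Gupal's methods [11]. The contribution here is the above choice of $w$ and its use in Proposition 4.3.

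Section 2 states the assumptions of [9] and shows by an example that they are insufficient, so that some addition is unavoidable. Section 3 gives two alternative additions, A and B. Sections 4 and 5 contain the convergence proof. Apart from elementary properties of subdifferentials, it uses only the convergence of $L^2$-bounded martingales and the bilinear minimax theorem.

## 2 The procedure and an example

### 2.1 Assumptions

Let $X\subset R^n$ be convex and compact, with projection $\Pi_X$ and normal cones $N_X(x)$. Let $U$ be Lipschitz near $X$. Its Clarke subdifferential $\partial U$ is upper semicontinuous and has nonempty convex compact values [3]. The stationary set is

$$X^*=\{x\in X:\ 0\in\partial U(x)+N_X(x)\}.$$

A function $V$ is *generalized differentiable* [11] if it has an upper semicontinuous gradient mapping $\partial V$, with nonempty convex compact values, such that at every $z$

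$$V(x)-V(z)=\langle g,x-z\rangle+o(\|x-z\|)\quad\text{uniformly in }g\in\partial V(x).$$

The procedure of [9] is

$$x^{k+1}=\Pi_X(x^k-\rho_k\xi^k),\qquad x^0\in X. \tag{1}$$

Put $t_k=\rho_0+\dots+\rho_{k-1}$ and fix $\delta>0$. The iterations are divided into *stages* $[k_i,k_{i+1})$, where $k_0=0$ and $k_{i+1}$ is the first index with $t_{k_{i+1}}-t_{k_i}\ge\delta$. In stage $i$ we write $\bar\epsilon_k=\epsilon_i$, and $\xi^k$ is a stochastic gradient of $U_i=U_{\epsilon_i}$. Let $\mathbf E_k$ denote expectation given the history before $\xi^k$ is drawn.

**Assumption S.**

*(i) The functions $U_i$ are generalized differentiable and converge to $U$ uniformly on $X$.*

*(ii) If $i_\nu\to\infty$, $x_\nu\to x$ in $X$ and $g_\nu\in\partial U_{i_\nu}(x_\nu)$, then $\mathrm{dist}(g_\nu,\partial U(x))\to0$.*

*(iii) In stage $i$, $g^k:=\mathbf E_k\xi^k\in\partial U_i(x^k)$ and $\mathbf E_k\|\xi^k\|^2\le C/\epsilon_i^2$, where $C$ is a constant.*

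*(iv) The numbers $\epsilon_i,\rho_k$ are positive, nonrandom and tend to zero, $\sum\rho_k=\infty$, and $\sum(\rho_k/\bar\epsilon_k)^2<\infty$.*

These are the hypotheses of Theorem 6.1 in [9]. Item (ii) is its condition (31), written there as $\partial U_{\epsilon_\nu}(x^\nu)\to\partial U(x)$. We read the arrow in the sense in which Proposition 5.3 and Corollary 5.1 of [9] establish it. The stronger reading is treated in Remark 3.1.

### 2.2 A counterexample

The following example combines the rotating dynamics of Daniilidis and Drusvyatskiy [4] with the device of prescribing gradients by small bumps at the iterates, used by Ríos-Zertuche [13].

**Proposition 2.1** (Assumption S is insufficient). *For any sequences satisfying S(iv) there is a problem in $R^4$ satisfying S, with infinitely differentiable $U_i$ and exact gradients $\xi^k$, such that $U(X^*)$ has at most two elements and no cluster point of $\{x^k\}$ belongs to $X^*$.*

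**Proof.** Write $x=(a,b)\in R^2\times R^2$, and let $J$ be the rotation of $R^2$ by $\pi/2$. Define

$$b^{k+1}=b^k+\rho_kJb^k,\qquad a^k=Jb^k.$$

Then $\|b^{k+1}\|^2=(1+\rho_k^2)\|b^k\|^2$. Since $\sum\rho_k^2<\infty$, we can choose $b^0$ so that $\|b^k\|$ strictly increases to $1$.

Inside the open unit disc take disjoint closed discs $D_k$ with centers $b^k$ and radii $0<r_k\le\bar\epsilon_k$. Take $\chi\in C^\infty(R^2)$ supported in the unit disc, with $\chi(0)=1$, and put

$$\beta_k(b)=-2\langle a^k,b-b^k\rangle\,\chi\big((b-b^k)/r_k\big).$$

Then $\nabla\beta_k(b^k)=-2a^k$, $\|\nabla\beta_k\|\le M:=2\max(|\chi|+\|\nabla\chi\|)$, and $|\beta_k|\le Mr_k$.

Let $\sigma(y)=\min\{1,\max\{0,2-|y|\}\}$, and let $\eta$ be uniform on $[1/2,1]$. We smooth over a parameter:

$$W(x,y)=\langle a,b\rangle+\sum_k\sigma(y/\bar\epsilon_k)\beta_k(b),\qquad U(x)=W(x,0),\qquad U_\epsilon(x)=\mathbf EW(x,\epsilon\eta).$$

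Thus $U=\langle a,b\rangle+\Phi(b)$ and $U_\epsilon=\langle a,b\rangle+\Phi_\epsilon(b)$, where $\Phi=\sum\beta_k$ and $\Phi_\epsilon=\sum c_k(\epsilon)\beta_k$. The coefficient $c_k(\epsilon)\in[0,1]$ equals $1$ if $\bar\epsilon_k\ge\epsilon$ and $0$ if $\bar\epsilon_k\le\epsilon/4$. Let $X$ be the ball of radius $L=M+2$ about the origin.

*The assumptions.* Each $\Phi_\epsilon$ is a finite sum with disjoint supports, so it is smooth and $M$-Lipschitz. Also $\Phi_\epsilon\to\Phi$ uniformly. This gives the Lipschitz property of $U$, S(i) and S(iii).

For S(ii), let $b'\to b$ and $\epsilon\to0$. If $\|b\|\ne1$, a neighborhood of $b$ meets only finitely many discs, and on it $\Phi_\epsilon=\Phi$ for small $\epsilon$. If $\|b\|=1$, then $0\in\partial\Phi(b)$, because $\Phi$ vanishes outside the unit disc. The vector $\nabla\Phi_\epsilon(b')$ equals $c_k(\epsilon)\nabla\Phi(b')$ on $D_k$ and is zero off the discs. By upper semicontinuity of $\partial\Phi$, it approaches the convex set $\partial\Phi(b)$.

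*The trajectory.* We have $\nabla U_{\bar\epsilon_k}(a^k,b^k)=(b^k,-a^k)$. Since $J^2=-I$,

$$(a^k,b^k)-\rho_k(b^k,-a^k)=(a^{k+1},b^{k+1})\in X.$$

So (1) generates $x^k=(a^k,b^k)$, and every cluster point has $\|b\|=1$.

*The stationary points.* If $(a,b)\in X^*$, then $(b,a+h)=-\lambda(a,b)$ for some $h\in\partial\Phi(b)$ and $\lambda\ge0$. If $\lambda=0$, then $b=0$ and $U=\Phi(0)$. If $\lambda>0$, then $\|x\|=L$, $b=-\lambda a$ and $h=(\lambda^2-1)a$. Hence

$$ML\ge-\langle h,a\rangle=L^2-2\|b\|^2,$$

which gives $\|b\|^2\ge L>1$. Then $h=0$, $\lambda=1$ and $U=-L^2/2$. In both cases $\|b\|\ne1$. □

Thus both parts of Theorem 6.1 in [9] fail. In the example, $U$ is irregular at the cluster points, and the steps are long compared with the scale on which $\nabla U_i$ varies. It is enough to exclude either feature.

## 3 Two sufficient conditions

### 3.1 Regularity of the risk function

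**Assumption A.** *For every $z\in X$, as $x\to z$ in $X$,*

$$U(x)-U(z)\le\langle g,x-z\rangle+o(\|x-z\|)\quad\text{uniformly in }g\in\partial U(x).$$

This holds if $U$ is generalized differentiable, since each of its gradient mappings contains the Clarke subdifferential (see [11] and [14], Section 2).

**Remark 3.1** (The stronger reading of condition (31)). Suppose that the arrow in (31) of [9] means Hausdorff convergence along all sequences $x^\nu\to x\in X$. Gradient mappings of generalized differentiable functions are single-valued almost everywhere ([11], Theorem 1.12; [14], Theorem A.2). So $\partial U(x)$ is a limit of singletons, and hence a singleton. Then $U$ is differentiable at $x$ with $\partial U(x)=\{\nabla U(x)\}$ ([3], Proposition 2.2.4), and upper semicontinuity gives A. On this reading, Theorem 5.1 below proves the statement of [9] with no added hypothesis.

### 3.2 Small steps

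This subsection is not needed for the proof under A.

**Definition 3.1.** Numbers $\mu_i\in(0,1]$ form a *scale* for $\{U_i\}$ if there are numbers $\alpha_i\to0$ such that, for every $i$ and $q\in X$, some $r\in[\mu_i,\alpha_i]$ satisfies

$$U_i(x)-U_i(q)\le\langle g,x-q\rangle+\alpha_ir\quad\text{for all }x\in X,\ \|x-q\|\le3r,\ g\in\partial U_i(x). \tag{2}$$

**Proposition 3.1** (Existence of a scale). *Every sequence of generalized differentiable functions has a scale on $X$.*

**Proof.** Fix $i$ and put $\alpha_i=1/(i+1)$. For $p\in X$ choose $r_p\in(0,\alpha_i]$ such that

$$U_i(x)-U_i(p)\le\langle g,x-p\rangle+\alpha_ir_p/2\quad\text{for }\|x-p\|\le4r_p,\ g\in\partial U_i(x).$$

The function $U_i$ is continuous and $\partial U_i$ is bounded on $X$. Hence (2) holds with $r=r_p$ for all $q$ in a neighborhood of $p$. Cover $X$ by finitely many such neighborhoods, and let $\mu_i$ be the least of the corresponding $r_p$. □

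**Assumption B.** *For some scale, with $\bar\mu_k=\mu_i$ in stage $i$,*

$$\sum_k\left(\frac{\rho_k}{\bar\epsilon_k\bar\mu_k^2}\right)^2<\infty .$$

By Proposition 3.1 this restricts only the steps. For instance, it holds if $\rho_k\le2^{-i}\epsilon_i^2\mu_i^4$ in stage $i$. Ordinary steps may also suffice.

**Example 3.1** (Probability of ruin). Suppose that $U_i+\ell_i\|\cdot\|^2/2$ is convex for some $\ell_i\ge0$, and that $\partial U_i$ is the Clarke subdifferential. The remainder in (2) is then at most $9\ell_ir^2/2$. So any $\mu_i\in(0,1]$ with $\alpha_i:=(1+5\ell_i)\mu_i\to0$ form a scale, with $r=\mu_i$.

The smoothed ruin probability of [9], Section 4.1, is $\mathbf E\max_{0\le t\le T}\mathcal F(-R_t(x)/\epsilon)$. Assume that the distribution function $\mathcal F$ and the reserves $R_t$ have first and second derivatives bounded by a nonrandom constant. Take $\rho_k=1/(k+1)$ and $\epsilon_i=1/(i+1)$. Then $\ell_i=O(\epsilon_i^{-2})$, so $\mu_i=\epsilon_i^3$ is a scale. Assumption B holds because iteration $k$ lies in a stage $i\le t_k/\delta=O(\log k)$.

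## 4 Distance estimates

From now on we assume S. For $w\in X$ put

$$\zeta_k(w)=\rho_k^2\|\xi^k\|^2-2\rho_k\langle\xi^k-g^k,x^k-w\rangle .$$

Projection does not increase the distance to $w$. Expanding $\|x^k-\rho_k\xi^k-w\|^2$ and summing, we obtain for $l\le m$

$$\|x^m-w\|^2\le\|x^l-w\|^2-2\sum_{k=l}^{m-1}\rho_k\langle g^k,x^k-w\rangle+\sum_{k=l}^{m-1}\zeta_k(w). \tag{3}$$

**Proposition 4.1** (Random errors). *Let $v_k\ge1$ be nonrandom, with $\sum(v_k\rho_k/\bar\epsilon_k)^2<\infty$. Then a.s. the series $\sum v_k\zeta_k(w)$ converges uniformly in $w\in X$.*

**Proof.** By S(iii), $\sum v_k\rho_k^2\|\xi^k\|^2$ has finite expectation. The partial sums of $\sum v_k\rho_k(\xi^k-g^k)$ and $\sum v_k\rho_k\langle\xi^k-g^k,x^k\rangle$ are $L^2$-bounded martingales. So these three series converge a.s. They do not involve $w$, and $X$ is bounded. □

Fix an outcome for which this convergence holds with $v_k=1$ and, under B, also with $v_k=\bar\mu_k^{-2}$. The rest of the argument is deterministic.

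By S(ii) and compactness of $X$, the sequence $\{g^k\}$ is bounded. Taking $w=x^l$ in (3), we see that

$$\|x^m-x^l\|\to0\quad\text{whenever }m\ge l\to\infty\text{ and }t_m-t_l\to0. \tag{4}$$

**Proposition 4.2** (Attraction to a point). *Let $w\in X$, $r,\gamma>0$ and $l\le m$. Assume that*

*(i) $\|x^l-w\|^2+\sum_{k=l}^{p-1}\zeta_k(w)\le4r^2$ for $l\le p\le m$;*

*(ii) $\langle g^k,x^k-w\rangle\ge\gamma r$ for those $k\in[l,m)$ with $\|x^k-w\|\le2r$.*

*Then $t_m-t_l\le2r/\gamma$.*

**Proof.** Induction on $p$ in (3) gives $0\le\|x^p-w\|^2\le4r^2-2\gamma r(t_p-t_l)$ for $l\le p\le m$. □

**Proposition 4.3** (Descent from a nonstationary point). *Assume A or B. Let indices $l_j\le m_j$ satisfy*

*(i) $l_j\to\infty$ and $x^{l_j}\to z\notin X^*$;*

*(ii) $\min_{l_j\le k\le m_j}U(x^k)\to U(z)$.*

*Then $t_{m_j}-t_{l_j}\to0$.*

**Proof.** We omit the index $j$ from $l_j,m_j$. Nonstationarity of $z$ means that

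$$\min_{g\in\partial U(z)}\max_{y\in X}\langle g,z-y\rangle>0.$$

Both sets are convex and compact, so the minimax theorem allows us to interchange min and max. Thus there are $y\in X\setminus\{z\}$ and $\gamma>0$ such that, with $d(q)=(y-q)/\|y-q\|$,

$$\langle g,d(z)\rangle<-3\gamma\quad\text{for all }g\in\partial U(z). \tag{5}$$

*Case A.* Fix a small $r>0$ and put $w=z+rd(z)\in X$. Let $x\in X$, $\|x-w\|\le2r$ and $g\in\partial U(x)$. Then $\|x-z\|\le3r$. If $r$ is small enough, A gives $\langle g,x-z\rangle\ge U(x)-U(z)-\gamma r$, while (5) and upper semicontinuity give $\langle g,d(z)\rangle\le-3\gamma$. Therefore

$$\langle g,x-w\rangle\ge U(x)-U(z)+2\gamma r. \tag{6}$$

For large $j$, condition (i) of Proposition 4.2 holds, because $\|x^l-w\|\to r$ and the error sums tend to zero. Condition (ii) of that proposition also holds for large $j$. Otherwise a subsequence of violating pairs $(x^k,g^k)$ converges to a pair $(x,g)$ with

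$$\|x-w\|\le2r,\qquad\langle g,x-w\rangle\le\gamma r.$$

Here $g\in\partial U(x)$ by S(ii), and $U(x)\ge U(z)$ by hypothesis (ii). This contradicts (6).

Hence $t_m-t_l\le2r/\gamma$ for large $j$. Since $r$ is arbitrarily small, case A is proved.

*Case B.* We apply the same argument to $U_i$ on its own scale. Suppose that $t_m-t_l$ stays away from zero along a subsequence.

We may assume that $[l,m)$ lies in a single stage $i=i_j\to\infty$. Indeed, let $p>l$ be the start of the next stage. If $t_p-t_l$ stays away from zero, replace $m$ by $\min\{m,p\}$. Otherwise $t_p-t_l\to0$ along a subsequence, on which $p<m$ eventually and $x^p\to z$ by (4). Replacing $l$ by $p$ then leads to the first situation, since a stage lasts at least $\delta$. These replacements preserve hypotheses (i), (ii) and keep $t_m-t_l$ away from zero.

Let $s$ minimize $U_i(x^k)+\gamma^2t_k/2$ over $l\le k\le m$, and put $q=x^s$. By S(i) and hypothesis (ii),

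$$\gamma^2(t_s-t_l)/2\le U_i(x^l)-U_i(x^s)\to0 .$$

So $q\to z$ by (4). Take $r\in[\mu_i,\alpha_i]$ as in (2), and put $w=q+rd(q)$. Let $s'$ be the first index with $t_{s'}-t_s>2r/\gamma$. Since $r\to0$ and $\rho_k\to0$, for large $j$ we have $w\in X$, $s'\le m$ and $\alpha_i\le\gamma$.

Let $s\le k<s'$ and $\|x^k-w\|\le2r$, so that $\|x^k-q\|\le3r$. By the choice of $s$,

$$U_i(x^k)-U_i(q)\ge-\gamma^2(t_k-t_s)/2\ge-\gamma r.$$

By S(ii) and (5), $\langle g^k,d(q)\rangle\le-3\gamma$ for all such $k$ when $j$ is large. Hence (2) gives

$$\langle g^k,x^k-w\rangle\ge-\gamma r-\alpha_ir+3\gamma r\ge\gamma r .$$

The weight $v_k=\mu_i^{-2}$ is constant in stage $i$. So, by Proposition 4.1, sums of $\zeta_k(w)$ over subintervals of this stage are at most $\mu_i^2\le r^2$ for large $j$. Since $\|x^s-w\|=r$, Proposition 4.2 applies to $[s,s']$. It gives $t_{s'}-t_s\le2r/\gamma$, contrary to the choice of $s'$. □

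## 5 Convergence of the procedure

**Theorem 5.1** (Corrected form of Theorem 6.1 in [9]). *Assume S and at least one of A and B. Then a.s. the sequence (1) has the following properties.*

*(i) Its set $Z$ of cluster points is compact and connected, and every minimizer of $U$ on $Z$ lies in $X^*$.*

*(ii) If $U(X^*)$ contains no interval of positive length, then $Z\subset X^*$ and $U(x^k)$ converges to an element of $U(X^*)$.*

**Proof.** The set $Z$ is nonempty and compact, and $\|x^{k+1}-x^k\|\to0$ by (4). Suppose that $Z$ splits into two nonempty compact sets at distance $3c>0$. Eventually each iterate is within $c$ of one of them and each step is shorter than $c$. The sequence then stays near only one of the two sets, which is impossible. So $Z$ is connected.

Put $u_-=\liminf U(x^k)=\min_ZU$ and $u_+=\limsup U(x^k)$. Let $z\in Z$ with $U(z)=u_-$. Choose $l_j\to\infty$ with $x^{l_j}\to z$, and $m_j$ with $t_{m_j}-t_{l_j}\ge1$. Hypothesis (ii) of Proposition 4.3 holds by the definition of $u_-$, and its conclusion fails. Hence $z\in X^*$, which proves (i).

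Now suppose that $u_-<u<u_+$. Choose $m_j\to\infty$ with $U(x^{m_j})>u$ and $U(x^{m_j})\to u_+$. Let $l_j-1$ be the last index before $m_j$ at which $U(x^k)<u$. Then $l_j\to\infty$, and $U(x^k)\ge u$ on $[l_j,m_j]$. Along a subsequence, $x^{l_j}$ and $x^{l_j-1}$ tend to a common point $z$, and $U(z)=u$. If $z\notin X^*$, Proposition 4.3 and (4) give $x^{m_j}\to z$, so that $u_+=u$, a contradiction. Thus

$$(u_-,u_+)\subset U(X^*).$$

Under the hypothesis of (ii) this forces $u_-=u_+$. Then $U(x^k)$ converges, every point of $Z$ minimizes $U$ on $Z$, and (ii) follows from (i). □

## Concluding remarks

Under A, the proof uses only that $\partial U$ is upper semicontinuous with nonempty convex compact values, and it does not use $\epsilon_i\to0$. One may therefore take $U_i\equiv U$ and $\epsilon_i\equiv1$, with any gradient mapping of a generalized differentiable $U$ in place of $\partial U$, also in the definition of $X^*$. This gives the same short proof for the fixed-objective method on a convex compact set, the case on which [9] relies.

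We do not claim that A or B is necessary. For a fixed objective, the differential inclusion method also handles other classes without smaller steps, such as Clarke regular functions [6], [10]. Proposition 2.1 shows, however, that no choice of $\{\rho_k\}$ and $\{\epsilon_i\}$ permitted in [9] works for all the functions admitted there. One must either restrict the functions, as in A, or let the steps depend on them, as in B.
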